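# Correcting Substitutions in Nearly Half of the Reads of a Long-Window Nanopore Sequencer

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a simplified model of nanopore sequencing, a $q$-ary string of length $n$ is observed through its *read vector*, which lists the compositions of its windows of length $\ell$. Codes for this model have been designed against a fixed number of substitutions. We allow $(1-\eta)n/2$ substitutions, or $(1-\eta)n$ under list decoding, and ask for the best rate as $n\to\infty$. The rate is positive when $\eta$ is above $1/\binom{\ell+q-1}{q-1}$ and zero when it is below. If $\eta$ is small and exceeds this threshold by a large enough constant factor, the following estimates hold uniformly in $\ell$. For each fixed $q\ge3$ both rates are $\Theta(\eta)$, the order of the Singleton bound. For binary inputs the list-decoding capacity is
$$\Theta\left(\frac{\eta}{\log(1/\eta)\,\log\log(1/\eta)}\right),$$
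and the best rate for unique decoding lies between this order and $O(\eta/\log(1/\eta))$. Our codes are random rather than explicit.

## I. Introduction

Nanopore sequencers are attractive for DNA storage because they handle long strands, but their output is noisy. The measured current depends on $\ell$ consecutive nucleotides, and each measurement can be wrong. Building on Mao *et al.* [1], the authors of [2] model the output as the sequence of compositions of a sliding window, in which an adversary substitutes some entries.

Work on this model has concentrated on few errors. One substitution costs about $\log\log n$ redundant bits [2]. Sun and Ge [3] sharpened this and treated two substitutions for $\ell=2$. Banerjee, Yehezkeally, Wachter-Zeh and Yaakobi [4] considered any fixed number $t$ of substitutions in the binary case. They observed that it suffices to protect the read vector modulo 2 by a classical code. (They also state a lower bound of $t\log n-O(1)$ on the redundancy. At $t=\ell=2$ it conflicts with the redundancy $\log n+O(\log\log n)$ attained in [3], and we do not use it.) A fixed number of deletions or edits is treated for this and a related model in [5], [6], and the noiseless capacity of a related channel in [7].

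When errors are plentiful, reduction modulo 2 is wasteful. By the Plotkin bound, the classical code has zero rate beyond $n/4$ errors. Yet a binary read takes $\ell+1$ values, so a long window provides a large output alphabet. Over a large alphabet, classical codes correct $(1-\eta)n/2$ errors at a rate proportional to $\eta$. A read vector, however, changes by at most one per step. This suggests the following question, which to our knowledge has not been considered.

**Question 1** At what rate can substitutions in nearly half of the reads be corrected? Does a long window behave like a large alphabet?

The answer depends on the input alphabet. Let $M=\binom{\ell+q-1}{q-1}$. The zero-rate threshold is $\eta=1/M$ (Theorem 6). For fixed $q\ge3$ and $\eta\ge C_q/\ell^{q-1}$, the best rate is $\Theta(\eta)$ under both unique and list decoding (Theorem 9).

Our main contribution concerns $q=2$, where no window length achieves this order. There is an absolute constant $\eta_0>0$ such that, whenever $66/\ell\le\eta\le\eta_0$, the best rates for list decoding and unique decoding satisfy
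$$R^{\rm list}_{2,\ell}(\eta)=\Theta\left(\frac{\eta}{\log\frac1\eta\,\log\log\frac1\eta}\right),\qquad \Omega\left(\frac{\eta}{\log\frac1\eta\,\log\log\frac1\eta}\right)\le R_{2,\ell}(\eta)\le O\left(\frac{\eta}{\log\frac1\eta}\right),$$
with absolute implied constants (Theorems 13, 15 and 17). Uniformly random codewords cannot cover this range, since their read vectors agree on average in about $n/\sqrt{\pi\ell}$ positions.

The closest earlier ideas come from percolation. Benjamini, Pemantle and Peres [8] constructed *unpredictable paths*, whose number of intersections has an exponential tail. Häggström and Mossel [9] improved them by adding independent drifts at all scales, and Hoffman [10] showed that the resulting predictability given the past is optimal. Construction A adapts the paths of [9]. For binary inputs, such drifts alone give the rate $\eta/\log^2(1/\eta)$ in our argument. To reach the right order we add a random phase, a cascade of the kind studied in [11], and expose positions by scale instead of by time. Both converses look for intervals of nearly maximal slope, an idea familiar from the analysis of Lipschitz and bounded analytic functions [12], [13].

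Section II fixes notation and finds the threshold. Section III constructs the codes, and Section IV proves the binary upper bounds.

## II. Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $q,\ell\ge2$ and $0<\eta<1$ throughout. Implied constants are absolute unless they carry the subscript $q$.

**Definition 2** [2], [4] The *$\ell$-read vector* $\mathcal R(\boldsymbol x)$ of $\boldsymbol x\in\Sigma_q^n$ has length $n+\ell-1$. Its $i$-th entry is the vector in $\mathbb Z^{q-1}$ that counts the symbols $1,\dots,q-1$ among $x_{i-\ell+1},\dots,x_i$, where $x_j=0$ for $j\notin[n]$.

An entry has $M$ possible values, and for $q=2$ it is the weight of the window. A *received word* is any sequence of $n+\ell-1$ such values. We write $\operatorname{agr}(\boldsymbol u,\boldsymbol v)$ for the number of positions in which $\boldsymbol u$ and $\boldsymbol v$ agree.

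**Definition 3** Let $R_{q,\ell}(\eta)$ be the limit superior of $\frac1n\log|\mathcal C|$ over the largest codes $\mathcal C\subseteq\Sigma_q^n$ with $\operatorname{agr}(\mathcal R(\boldsymbol x),\mathcal R(\boldsymbol y))\le\eta n$ for all distinct $\boldsymbol x,\boldsymbol y\in\mathcal C$.

Let $R^{\rm list}_{q,\ell}(\eta)$ be the supremum, over constants $L$, of the same quantity for codes in which every received word $\boldsymbol z$ satisfies $\operatorname{agr}(\mathcal R(\boldsymbol x),\boldsymbol z)>\eta n$ for at most $L$ codewords $\boldsymbol x$.

Codes of the first kind correct $\lfloor(1-\eta)n/2\rfloor$ substitutions. Codes of the second kind are list decodable from $\lfloor(1-\eta)n\rfloor$ substitutions.

**Example 4** The 3-read vectors of $11001$ and $01100$ are $(1,2,2,1,1,1,1)$ and $(0,1,2,2,1,0,0)$. They agree in two of seven positions, so this pair corrects two substitutions.

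All our lower bounds use the standard random coding argument.

**Lemma 5** Suppose that for infinitely many $n$ there is a random $\boldsymbol X\in\Sigma_q^n$ with $\Pr[\operatorname{agr}(\mathcal R(\boldsymbol X),\boldsymbol z)>\eta n]\le2^{-\rho n}$ for every $\boldsymbol z$. Then both rates are at least $\rho$.

*Proof:* Fix $0<\rho'<\rho$ and draw $\lfloor2^{\rho'n}\rfloor$ independent copies of $\boldsymbol X$. The expected fraction of copies whose read vector agrees with that of another copy in more than $\eta n$ positions is at most $2^{(\rho'-\rho)n}$. Discard these copies. The probability that some $\boldsymbol z$ has a list of size $L+1$ is at most $M^{n+\ell}2^{(L+1)(\rho'-\rho)n}$, which tends to zero for a large constant $L$. ∎

**Theorem 6** Both rates are zero if $\eta<1/M$ and positive if $\eta>1/M$.

*Proof:* Let $\eta<1/M$. The read vectors of two independent uniform codewords agree on average in at least $n/M$ positions. For a code of the first kind this gives $n/M\le\eta n+(n+\ell)/|\mathcal C|$, so $|\mathcal C|$ is bounded. A uniform received word has any given codeword in its list with probability tending to one, so codes of the second kind are bounded too.

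Let $\eta>1/M+1/K$ for an integer $K$. Form $\boldsymbol X$ from independent blocks, each consisting of $K$ repetitions of a word of length $\ell$ with a uniformly random composition. All but $\ell-1$ of the windows ending in a block lie inside it and have that composition. Their numbers of agreements with $\boldsymbol z$ are independent across blocks, bounded, and of mean at most $K\ell/M$. Hoeffding's inequality and Lemma 5 complete the proof. ∎

## III. Correcting Many Substitutions

### A. From unpredictable blocks to codes

For a random word in $\Sigma_q^N$, let $F(i)\in\mathbb Z^{q-1}$ count the nonzero symbols of each kind among its first $i$ entries. The *gaps* of a set $T=\{i_0<\dots<i_k\}\subseteq[N]$ are the real intervals $[i_{r-1},i_r)$. We denote the length of a gap $G$ by $g$. Put
$$p(T)=\max_{w_1,\dots,w_k}\Pr\big[F(i_r)-F(i_{r-1})=w_r\text{ for all }r\in[k]\big],$$
with $p(T)=1$ when $k=0$.

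**Definition 7** For $W\ge1$, a random word in $\Sigma_q^N$ is a *$(\beta,W)$-block* if $\Pr[F(N)=w]\le\beta$ for all $w$, and
$$\sum_{T:\ \min T=i_0,\ |T|=k+1}p(T)\le W^k\qquad\text{for all }i_0\text{ and }k.$$

**Lemma 8** If a $(\beta,W)$-block of length $N\le\ell/2$ exists and $\eta\ge8\beta$, then both rates are at least $\eta/(16W)$.

*Proof:* Let $\boldsymbol X$ consist of an even number $n/N$ of independent blocks, with counting functions $F_1,F_2,\dots$. Fix $\boldsymbol z$, and let $a_j$ count its agreements with the reads whose windows end in block $j$.

Let $j\ge2$. Since $\ell\ge2N$, each of these windows contains all of block $j-1$. The $i$-th such read is therefore $F_{j-1}(N)+F_j(i)+v_i$, where $v_i$ depends only on blocks $1,\dots,j-2$. Condition on those blocks. Agreement on a nonempty set $T$ prescribes the increments of $F_j$ over the gaps of $T$. Given $F_j$, it also prescribes $F_{j-1}(N)$. Its probability is thus at most $\beta p(T)$.

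Put $\lambda=1/(2W)$. Expanding $(1+\lambda)^{a_j}$ over the subsets of the agreement set gives
$$\mathbb E\big[(1+\lambda)^{a_j}\mid\text{blocks }1,\dots,j-2\big]\le1+\beta N\lambda\sum_{k\ge0}(\lambda W)^k\le e^{2\beta N\lambda}.$$
Let $S$ be the sum of the $a_j$ over even $j$, or over odd $j\ge3$. Iterating the last bound yields $\mathbb E(1+\lambda)^S\le e^{\beta\lambda n}$ in either case.

These two sums omit fewer than $N+\ell$ reads. For large $n$, more than $\eta n$ agreements therefore force one of them above $\eta n/3$. As $\ln(1+\lambda)\ge3\lambda/4$, this has probability at most
$$2e^{\beta\lambda n-\lambda\eta n/4}\le2e^{-\eta n/(16W)}.$$
Lemma 5 now applies. ∎

We obtain blocks by rounding. Given $\theta:[0,N)\to[0,1]$, the *word of density $\theta$* is the binary word with $F(i)=\lfloor\int_0^i\theta\rfloor$. If the increment of $F$ over a gap $G$ equals $w$, then
$$\Big|\int_G\theta-w\Big|<1.\tag{1}$$
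A *dyadic interval* is an interval $[a2^e,(a+1)2^e)$ with integers $a,e\ge0$. Each gap $G$ contains a dyadic interval $D_G$ with $|D_G|>g/4$. Below, $\zeta$ and the variables $\zeta_D$, one for each dyadic interval $D$, are independent and uniform on $[0,1]$.

**Construction A** Let $q\ge3$ and $N'=\lfloor\ell/(2q-2)\rfloor$. Take $q-1$ independent words of length $N'$, each of density
$$\theta(u)=\frac\zeta2+\frac1{13}\sum_{D\ni u}|D|^{-1/4}\zeta_D\in[0,1].$$
Replace the ones of the $a$-th word by the symbol $a$, and interleave the words. □

**Theorem 9** For each $q\ge3$ there are $c_q,C_q>0$ such that, for all $\ell$ and all $\eta\ge C_q/\ell^{q-1}$, both rates lie between $c_q\eta$ and $\eta\log q$.

*Proof:* Codewords that share their first $\lfloor\eta n\rfloor+1$ symbols share as many reads. The upper bounds follow by the pigeonhole principle.

For the lower bounds, take $C_q$ so large that $\eta<1$ forces $N'\ge1$. Consider one binary word of Construction A. The variable $\zeta_{D_G}$ enters $\int_G\theta$ with coefficient $\Omega(g^{3/4})$ and does not enter the integral over any other gap. By (1), prescribed increments have probability at most $\prod_GO(g^{-3/4})$.

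A gap of length $g$ in the interleaved word contains at least $\lfloor g/(q-1)\rfloor$ consecutive positions of each binary word. Hence $p(T)\le\prod_GO_q(g^{-3(q-1)/4})$. The exponent $3(q-1)/4$ exceeds one, so summing over the gap lengths gives $W=O_q(1)$. The variables $\zeta$ give $\beta=(2/N')^{q-1}=O_q(\ell^{1-q})$. Apply Lemma 8. ∎

### B. Binary inputs

For $q=2$ the sum over gap lengths diverges. Spreading the drifts evenly over $J\approx\log N$ scales gives $W=O(J^2)$. We improve this to $O(J\log J)$ by adding a bounded term whose local average spreads by at least about $m/J$ over $m$ dyadic scales, whatever happened at coarser scales.

**Construction B** Let $N$ be sufficiently large, and set
$$J=\lceil\log N\rceil,\qquad b=4J^2+1,\qquad H=\lceil J/\log b\rceil,\qquad\epsilon=H^{-1/2}\le1/3.$$
For $s\in\{0,1,2,3\}$ and $0\le h\le H$, the *cells of height $h$ in grid $s$* are the intervals
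$$\big[(a+s/4)b^h,\ (a+1+s/4)b^h\big),\qquad a\in\mathbb Z.$$
As $b\equiv1\pmod4$, each cell of height $h\ge1$ splits into $b$ *children* of height $h-1$ in the same grid.

The *labels* are the midpoints of the $b$ equal parts of $[-\epsilon,\epsilon]$. Every cell of positive height assigns the labels to its children by a uniformly random bijection, independently of everything else. Let $\Phi_{s,h}(u)$ be the sum of the labels of the cells of grid $s$ that contain $u$ and have heights $h,\dots,H-1$. Put $\varphi=\sum_{s=0}^3\cos\Phi_{s,0}$. The block is the word of length $N$ and density
$$\theta(u)=\frac\zeta4+\frac1{4J}\sum_{D\ni u,\ |D|<2^J}\zeta_D+\frac{4+\varphi(u)}{16}\in[0,1].\qquad\square$$

The four shifted grids are a version of the one-third trick of harmonic analysis. They ensure that three grids are usable for every gap, and three cosines suffice for the next estimate.

**Lemma 10** Let $\mu\ge2$ and $\sigma^2=\mu\epsilon^2\le1$. Let $V_1,V_2,V_3$ be independent, each a sum of $\mu$ independent uniform variables on $[-\epsilon,\epsilon]$. For any $r_s\in[1/4,1]$ and real $\alpha_s$, the density of $\sum_{s=1}^3r_s\cos(\alpha_s+V_s)$ is $O(\sigma^{-2})$.

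*Proof:* The density of $V_s$ is unimodal, and it is $O(1/\sigma)$ by Fourier inversion. Its density modulo $2\pi$ is therefore also $O(1/\sigma)$. Thus $\cos(\alpha_s+V_s)$ has a density
$$\chi(y)=O\big(\sigma^{-1}(1-y^2)^{-1/2}\big).$$
Where $1-y^2\ge\sigma^2$ we have $\chi=O(\sigma^{-2})$. Since $\int\chi=1$, this region contributes $O(1/\sigma)$ to $\int\chi^{3/2}$. The remaining region contributes $O(\sigma^{-3/2}\sigma^{1/2})$ by direct integration. Hence $\|\chi\|_{3/2}=O(\sigma^{-2/3})$, and scaling by $r_s$ changes this norm by a bounded factor. Young's inequality $\|\chi_1*\chi_2*\chi_3\|_\infty\le\prod_s\|\chi_s\|_{3/2}$ finishes the proof. ∎

Order the gaps of $T$ by decreasing length, breaking ties from left to right. The *neighbours* of a gap $G$ are the nearest earlier gap on its left and the nearest earlier gap on its right, when these exist. Let $\hat g\ge g$ be the smallest length of a neighbour, with $\hat g=N$ for the first gap. For a sufficiently large absolute constant $C$, define $\omega(x)=1$ if $x<b^8$ and $\omega(x)=C/\log x$ otherwise.

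**Lemma 11** Let $\mathcal G$ be any set of gaps of $T$, and for each $G\in\mathcal G$ let $I_G$ be an interval of length $48/J$. Then
$$\Pr\Big[\frac1g\int_G\varphi\in I_G\text{ for all }G\in\mathcal G\Big]\le\prod_{G\in\mathcal G}\omega(\hat g/g).$$

*Proof:* We first remove the dependence on fine scales. Let $\tau$ be the mean cosine of the labels. Their mean sine is zero, so the average of $\cos\Phi_{s,0}$ over a cell of height $h$ in grid $s$ is exactly $\tau^h\cos\Phi_{s,h}$. Moreover, $1\ge\tau^h\ge(1-\epsilon^2/2)^H\ge1/2$.

For a gap $G$ put $h=\lfloor\log_bg\rfloor$, $h^-=\max(h-1,0)$, and
$$Y_G=\tau^{h^-}\sum_{s=0}^3\frac1g\int_G\cos\Phi_{s,h^-}.$$
In each grid, $G$ partially covers at most two cells of height $h^-$. Hence $Y_G$ differs from $\frac1g\int_G\varphi$ by at most $16/b\le1/J$, and the two are equal if $h^-=0$. It suffices to bound the probability that each $Y_G$ lies in a given interval of length $50/J$. Note that $Y_G$ depends only on the bijections of cells that meet $G$ and have height at least $h$.

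Next we reserve randomness for a gap $G$ with $\hat g/g\ge b^8$. Put $\hat h=\lfloor\log_b\hat g\rfloor\le H$ and $\mu=\hat h-h-3$, so that
$$H\ge\mu\ge\tfrac12\log_b(\hat g/g)\ge4.$$
The endpoints of the cells of height $h+2$ in the four grids are spaced $b^{h+2}/4>g$ apart. Thus, in at least three grids, $G$ lies inside a single cell of height $h+2$. In three such grids, *reserve* the cells of heights $h+3,\dots,\hat h-1$ that contain $G$.

A reserved cell is shorter than $\hat g$. It cannot contain a neighbour of $G$, so it meets no earlier gap other than the neighbours. A neighbour has length at least $b^{\hat h}$, so its variable $Y$ depends only on cells of height at least $\hat h$. Consequently, the bijections of the reserved cells do not affect $Y_{G'}$ for any earlier gap $G'$.

Condition on all other bijections. In each of the three grids, the reserved cells add to $\Phi_{s,h^-}$ a sum $V_s$ of $\mu$ independent uniform labels, and this sum is constant on $G$. The rest of $\Phi_{s,h^-}$ is now fixed. On $G$ it equals a constant plus at most three labels, those of heights $h^-,\dots,h+1$. Averaging its complex exponential over $G$ gives
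$$Y_G=\text{const}+\sum_sr_s\cos(\alpha_s+V_s),\qquad1\ge r_s\ge\tfrac12\cos3\epsilon\ge\tfrac14,$$
where the sum runs over the three grids.

Add to each of the $3\mu$ labels an independent uniform variable on $[-\epsilon/b,\epsilon/b]$. This makes the labels uniform on $[-\epsilon,\epsilon]$ and moves $Y_G$ by at most $3\mu\epsilon/b\le1/J$. By Lemma 10, the conditional probability that $Y_G$ lies in its interval is
$$O\Big(\frac{H}{J\mu}\Big)=O\Big(\frac1{\mu\log b}\Big)=O\Big(\frac1{\log(\hat g/g)}\Big).$$
Multiply these bounds in the order of the gaps, using the bound 1 when $\hat g/g<b^8$. ∎

**Lemma 12** Construction B is a $(4/N,W)$-block with $W=O(J\log J)$.

*Proof:* The variable $\zeta$ enters $\int_0^N\theta$ with coefficient $N/4$, which gives $\beta=4/N$.

Fix $T$ and prescribed increments, and call a gap *long* if $g\ge J$. The variable $\zeta_{D_G}$ enters $\int_G\theta$ with a coefficient between $g/(16J)$ and $g/(4J)$, and it affects no other gap. Condition on $\zeta$ and on all $\zeta_D$ other than the $\zeta_{D_G}$.

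For a long gap, (1) confines $\frac1{16}\int_G\varphi$ to a fixed interval of length $2+g/(4J)\le3g/J$. It therefore confines $\frac1g\int_G\varphi$ to an interval of length $48/J$. Given $\varphi$ as well, the events (1) are independent, with probabilities at most $32J/g$. Lemma 11 yields
$$p(T)\le\prod_{G\text{ long}}\frac{32J}{g}\,\omega(\hat g/g).\tag{2}$$

To sum (2), arrange the $k$ gaps in their Cartesian tree. Its root is the first gap, and its two subtrees are formed recursively from the gaps to the left and to the right of the root. The parent of a gap is the later of its neighbours, and so has length $\hat g$.

The set $T$ is determined by $i_0$, the shape of the tree and the gap lengths. There are at most $4^k$ shapes. Summing over the lengths from the leaves upwards bounds the sum in Definition 7 by $(4\kappa)^k$, where
$$\kappa=J+\max_{\hat g\le N}\sum_{g\le\hat g}\frac{32J}{g}\,\omega(\hat g/g).$$
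The first term accounts for the gaps that are not long.

Group the values of $g$ by $m=\lfloor\log(\hat g/g)\rfloor\le J$. In each group the sum of $1/g$ is at most 2. Hence
$$\kappa=O\Big(J\log b+J\sum_{m=1}^J\frac1m\Big)=O(J\log J).\qquad∎$$

**Theorem 13** There are absolute constants $c,\eta_0>0$ such that, for $66/\ell\le\eta\le\eta_0$, both $R_{2,\ell}(\eta)$ and $R^{\rm list}_{2,\ell}(\eta)$ are at least
$$\frac{c\,\eta}{\log(1/\eta)\log\log(1/\eta)}.$$

*Proof:* Take $N=\lceil32/\eta\rceil\le\ell/2$ and apply Lemmas 12 and 8. ∎

## IV. Upper Bounds for Binary Inputs

A *path* is a map $f:\{0,\dots,N\}\to\mathbb Z$ with $f(0)=0$ and $|f(i)-f(i-1)|\le1$. Agreements between paths are counted on $[N]$. With the convention $\mathcal R(\boldsymbol x)_0=0$, any stretch of a binary read vector becomes a path once its initial value is subtracted. We use no other property of the channel, so the bounds of this section hold for every $\ell$.

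Intervals in this section have integer endpoints. The *slope* of $I=[a,a']$ is $\operatorname{sl}(I)=(f(a')-f(a))/|I|\in[-1,1]$, where $|I|=a'-a\ge1$.

### A. List decoding

**Lemma 14** There is an absolute constant $C_1$ with the following property. Let $N=2^J$ be sufficiently large and $\lambda=C_1/(J\log J)$. Then any independent, identically distributed random paths $f,f'$ satisfy $\mathbb E(1+\lambda)^{\operatorname{agr}(f,f')}\ge N^3$.

*Proof:* For each path choose an interval $I$ that maximizes $\operatorname{sl}(I)+\frac4J\log|I|$. Comparison with $[0,N]$ shows that $|I|\ge\sqrt N$. There are at most $N^5$ possibilities for $I$ together with the values of the path at its endpoints. Condition both paths on the most likely possibility, at the cost of a factor at most $N^{10}$.

Translate $I$ to $[0,m]$, and let $\theta$ be its slope, which is now deterministic. Put $\gamma(g)=\frac{4g}J\log(m/g)$. By maximality, for $0\le u\le m-g$ the integer
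$$d(u,g)=\lfloor g\theta+\gamma(g)\rfloor-\big(f(u+g)-f(u)\big)$$
is nonnegative.

Call $g$ *admissible* if $J\le g\le m/(4J)$. In that case $\gamma(g)\ge1$. The function $f(u)-f(0)-\theta u$ is 2-Lipschitz and vanishes at $0$ and $m$. Telescoping therefore gives, for admissible $g$,
$$\sum_{u=0}^{m-g}d(u,g)\le m\gamma(g)+2g^2\le2m\gamma(g).\tag{3}$$

Fix admissible $g_1,\dots,g_J$. For an integer $u_0$ with $1\le u_0\le m/2$, put $u_r=u_{r-1}+g_r$ and $d_r=d(u_{r-1},g_r)$. There are at least $m/3$ choices of $u_0$. By (3), one of them satisfies $\mathbb E\sum_rd_r/\gamma(g_r)\le6J$. For this choice, $\sum_rd_r/\gamma(g_r)\le12J$ with probability at least $1/2$. The number of nonnegative integer vectors that obey this inequality is at most
$$e^{12J}\prod_{r=1}^J\sum_{d\ge0}e^{-d/\gamma(g_r)}\le\prod_{r=1}^J2e^{12}\gamma(g_r).$$
Such a vector and $f(u_0)$ together determine $f$ on $T=\{u_0,\dots,u_J\}$. By the Cauchy–Schwarz inequality,
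$$\Pr[f=f'\text{ on }T]\ge\frac1{4(2N+1)}\prod_{r=1}^J\frac1{2e^{12}\gamma(g_r)}.$$

Different tuples $(g_r)$ give different sets $T$. Expanding over subsets of the agreement set and undoing the conditioning, we obtain
$$\mathbb E(1+\lambda)^{\operatorname{agr}(f,f')}\ge\frac{\lambda N^{-10}}{4(2N+1)}\bigg(\frac\lambda{2e^{12}}\sum_{g\text{ admissible}}\frac1{\gamma(g)}\bigg)^J.$$
For each integer $s$ with $\log(4J)\le s\le J/3$, all $g\in(m2^{-s-1},m2^{-s}]$ are admissible, and they contribute $\Omega(J/s)$ to the sum. The sum is thus $\Omega(J\log J)$. Choose $C_1$ so that the bracket is at least $2^{16}$. The right side then exceeds $N^3$ for large $N$. ∎

**Theorem 15** For all sufficiently small $\eta$ and all $\ell$,
$$R^{\rm list}_{2,\ell}(\eta)=O\left(\frac{\eta}{\log(1/\eta)\log\log(1/\eta)}\right).$$

*Proof:* Choose $N=2^J$ with $1/(4\eta)<N\le1/(2\eta)$. We build a received word in blocks of length $N$. Throughout, we keep a subcode whose read vectors coincide at the last position treated.

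Apply Lemma 14 to the next block of a uniform member of the subcode. Some value $z$ of $f'$ satisfies $\mathbb E(1+\lambda)^{\operatorname{agr}(f,z)}\ge N^3$. The pair $(\operatorname{agr}(f,z),f(N))$ takes at most $(N+1)(2N+1)<N^3$ values. Hence one value $(a,v)$ has probability greater than $(1+\lambda)^{-a}$, which forces $a\ge1$. Append $z$, shifted by the common initial value, to the received word. Keep the codewords that give $(a,v)$.

Stop once the total agreement exceeds $\eta n$. For large $n$ this takes at most $\eta n+1\le n/N$ blocks, and the total is then at most $\eta n+N$. Any completion of the received word has a list of size at least $|\mathcal C|(1+\lambda)^{-\eta n-N}$. Thus $R^{\rm list}_{2,\ell}(\eta)\le\eta\log(1+\lambda)$. ∎

### B. Unique decoding

For unique decoding we must name the positions at which agreement is likely. We show that $O(\log N)$ bits confine a path to a narrow region around one of its points.

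**Lemma 16** Let $N=8^J$ be sufficiently large. The paths can be partitioned into $2^{O(J)}$ classes so that, in each class, $f(N)$ is constant and $\sum_{i\in[N]}1/\nu_i\ge J^2/468$. Here $\nu_i$ is the number of values that $f(i)$ takes in the class.

*Proof:* Put $N_j=8^{J-j}$ and $I_0=[0,N]$. For $0\le j<J$, let $I_{j+1}$ have the largest slope among the subintervals of $I_j$ with length in $[N_{j+1},2N_{j+1})$. Let $\theta_j=\operatorname{sl}(I_j)$, and let $L_j$ be the affine function that agrees with $f$ at the endpoints of $I_j$.

Every subinterval of $I_j$ of length at least $N_{j+1}$ splits into pieces with lengths in $[N_{j+1},2N_{j+1})$. Its slope is therefore at most $\theta_{j+1}$. In particular $\theta_0\le\dots\le\theta_J$. Put $\Delta_j=(\theta_{j+1}-\theta_j)|I_j|$.

Write $I_j=[a,a']$ and $\psi(u)=f(u)-\theta_{j+1}u$. Then $\psi(a)-\psi(a')=\Delta_j$, and $\psi(u)\ge\psi(v)$ whenever $u,v\in I_j$ and $v-u\ge N_{j+1}$. Call $u\in I_j$ *central* if it is at distance at least $N_{j+1}$ from both endpoints. For central $u$, the value $\psi(u)$ lies in $[\psi(a'),\psi(a)]$. So does the common value of $\psi$ at the two endpoints of $I_{j+1}$. It follows that $|L_j-L_{j+1}|\le\Delta_j$ on $I_j$, and that $|f-L_{j+1}|\le\Delta_j$ at central points.

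Let $u_0$ be the left endpoint of $I_J$, so that $L_J(u_0)=f(u_0)$. Telescoping gives, for central $u\in I_j$,
$$|f(u)-f(u_0)-\theta_{j+1}(u-u_0)|\le E_j:=\sum_{k=j}^{J-1}\Delta_k.\tag{4}$$
These errors are small in total:
$$\sum_{j<J}\frac{E_j}{N_{j+1}}\le16\sum_{k<J}(\theta_{k+1}-\theta_k)\sum_{j\le k}8^{j-k}<37.$$
Hence the integers $e_j=\lceil JE_j/N_{j+1}\rceil$ sum to at most $38J$.

On at least one side of $u_0$, the interval $I_j$ extends by $4N_{j+1}$ or more. Let $T_j$ consist of the integers on such a side whose distance from $u_0$ lies in $(N_{j+1},2N_{j+1}]$. These points are central in $I_j$, and the sets $T_j$ are disjoint.

The class of $f$ records $u_0$, $f(u_0)$, $f(N)$ and the $J$ chosen sides. It also records the nondecreasing sequence $(\lfloor J\theta_{j+1}\rfloor)_j$ and the sequence $(e_j)_j$. There are at most
$$N^{O(1)}\,2^J\binom{3J}J\binom{39J}J=2^{O(J)}$$
classes.

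By (4), each $i\in T_j$ has $\nu_i\le1+2(e_j+1)N_{j+1}/J$. If $N_{j+1}\ge J$, then $T_j$ therefore contributes at least $J/(3(e_j+1))$ to $\sum_i1/\nu_i$. At least $J/2$ indices $j$ qualify. By the Cauchy–Schwarz inequality, their total contribution is at least
$$\frac J3\cdot\frac{(J/2)^2}{39J}=\frac{J^2}{468}.\qquad∎$$

**Theorem 17** For all sufficiently small $\eta$ and all $\ell$,
$$R_{2,\ell}(\eta)=O\left(\frac{\eta}{\log(1/\eta)}\right).$$

*Proof:* Choose $N=8^J$ with $1/(8\eta)<N\le1/\eta$, and put $m=\lceil936\eta n/J^2\rceil$. Then $mN\le n$ for small $\eta$ and large $n$.

Cut the first $mN$ reads into $m$ blocks. Some subcode $\mathcal C'$ of size at least $|\mathcal C|2^{-O(Jm)}$ has a constant class in every block. The classes determine the initial value of each block. By Lemma 16, the read vectors of two independent uniform members of $\mathcal C'$ thus agree on average in at least $mJ^2/468\ge2\eta n$ positions.

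The same average is at most $\eta n+(n+\ell)/|\mathcal C'|$. Therefore $|\mathcal C'|$ is bounded as $n\to\infty$, and the rate is $O(\eta/J)$. ∎

## V. Conclusion

For small $\eta$ that exceeds the zero-rate threshold by a large constant factor, a long window acts like a large alphabet exactly when $q\ge3$, which includes the DNA alphabet. For binary inputs, list decoding loses a factor of order $\log(1/\eta)\log\log(1/\eta)$. Our bounds for binary unique decoding differ by a factor of order $\log\log(1/\eta)$, and we do not know which of them is tight. It also remains open to attain these rates with efficient encoders and decoders.
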